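# The Price of Agreement

Claude

*Autonomous unpublished manuscript*

### an optimal bound on the number of unlabeled examples

## Abstract

Leskes showed that when several learners are made to agree on unlabeled examples, their error is controlled by the complexity of a relaxed intersection of their hypothesis spaces. The number of unlabeled examples in his theorem is still controlled by the spaces themselves. For spaces of complexity $d$ and a tolerance $\nu$ it is of order $d/\nu^2$, and later work on fast rates lowers it to order $d\log^3(1/\nu)/\nu$. In this paper it is shown that for convex spaces with a common element, such as the ensembles used in boosting, the same generalization bound holds with
$$O\Big(\frac k\nu\log\frac{ed}k\Big)$$
unlabeled examples, where $k\le d$ is the complexity of the relaxed intersection. The richness of the individual learners thus enters only through a logarithm. This number is optimal up to a constant factor. The matching lower bound holds for every pair of base classes of VC dimension $d$ in the co-training model, and for every learning algorithm.

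# Chapter 1. Introduction

Picture two apprentices at a market who must learn to recognize a ripe melon. One knocks on the melons and the other smells them. The only way to be certain is to cut a melon open, which their master seldom allows. They can, however, walk along the stall and compare verdicts, discarding any rule about sound that matches no rule about smell. If few rules survive, few melons have to be cut. How long must the walk be? One would guess that this depends on how many rules each apprentice could think of. We will see that it may depend almost entirely on how many rules they have in common.

Formally, let $P$ be a distribution on $\mathcal X\times\{-1,+1\}$. We are given a sample $S$ of $n_s$ labeled examples and a sample $U$ of $n_u$ unlabeled examples, all drawn independently from $P$. There are $L\ge2$ learners, whose hypothesis spaces $H^1,\dots,H^L$ consist of functions from $\mathcal X$ to $[-1,1]$. Together they choose a *tuple* $\mathbf f=(f^1,\dots,f^L)$ from $\mathbf H=H^1\times\dots\times H^L$. Its disagreement is
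$$V(\mathbf f)=\mathbf E\,\frac1L\sum_{l=1}^L\big(f^l(x)-\bar f(x)\big)^2,\qquad \bar f=\frac1L\sum_{l=1}^Lf^l .$$
We write $\hat V_T(\mathbf f)$ for the same quantity measured on a sample $T$. The *$\nu$-intersection* $I(\nu)$ is the set of all functions that occur in a tuple with $V(\mathbf f)\le\nu$.

## 1.1 The agreement model

The use of agreement goes back to the co-training model of Blum and Mitchell [2], whose analysis assumes conditionally independent views. Leskes [1, Theorem 11] proved a bound that needs no independence. Let $R_n$ be the Rademacher complexity, and let $\hat L^\theta(f)$ be the fraction of $S$ on which $yf(x)\le\theta$. His conclusion is that, with probability at least $1-\delta$, every tuple with $\hat V_U(\mathbf f)\le\nu/2$ satisfies
$$\forall l\qquad P\big(y\ne\operatorname{sign}f^l(x)\big)\le\hat L^\theta(f^l)+\frac{2R_{n_s}(I(\nu))}\theta+\sqrt{\frac{\log(4/\delta)}{2n_s}} .\tag{1.1}$$
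His hypothesis is
$$8\max_lR_{n_u}(H^l)+\sqrt{\frac{8\log(4/\delta)}{n_u}}\le\frac\nu2 .\tag{1.2}$$

Say that a class has *complexity $d$* if its Rademacher average on any $n$ points is at most $\sqrt{d/n}$, for every $n$. Ensembles over a base class of VC dimension $d$ have complexity $O(d)$ [16]. For such spaces (1.2) asks for order $d/\nu^2$ unlabeled examples, however small the $\nu$-intersection is.

The compatibility model of Balcan and Blum [3] and the multi-view analysis of Sridharan and Kakade [4] likewise measure the unlabeled sample against the whole space. Rosenberg and Bartlett [5] condition on $U$ and compute the complexity of the resulting random class for kernel spaces. Hu and Peale [6] bound the number of labels by a joint dimension of the spaces, in the worst case over distributions and for a specially designed learner. A survey of the area is given in [7].

## 1.2 Fast rates

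Condition (1.2) is used in [1] to show that every tuple which agrees on $U$ has $V(\mathbf f)\le\nu$. The best published tool that we know of for this step is the optimistic rate of Srebro, Sridharan and Tewari [8, Theorem 1 and the remark after its corollary]. Applied to the squares of the functions $f^l-\bar f$, it lowers the requirement to order $d\log^3(1/\nu)/\nu$.

We assume that the spaces are convex and that some tuple has $V\le\nu/2$. Both assumptions hold for the normalized ensembles of [1], which are convex hulls of base classes closed under negation. If the spaces have complexity $d$ and $I(\nu)$ has complexity $k$, we prove (1.1), unchanged, under the condition
$$n_u\ \ge\ \frac C\nu\Big(k\log\frac{ed}k+\log\frac L\delta\Big).\tag{1.3}$$
This is Corollary 14, a special case of the distribution-dependent Theorem 13. For fixed $L$ and $\delta$ the requirements compare as follows.

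| | in general | when $k$ is of order $\nu d$ |
|---|---|---|
| Leskes [1] | $d/\nu^2$ | $d/\nu^2$ |
| using [8] | $d\log^3(1/\nu)/\nu$ | $d\log^3(1/\nu)/\nu$ |
| this paper (optimal) | $k\log(ed/k)/\nu\ \le\ d/\nu$ | $d\log(1/\nu)$ |

One could also combine [8] with the rescaling used for local Rademacher complexities [9]. This would replace $d$ by $k$ in the second row and keep the three logarithms. Covering and uniform convergence estimates have moreover been sharpened recently [10, 11]. No argument along these lines can reach (1.3), because with so few examples the tuples that agree on $U$ need not satisfy $V\le\nu$ at all (see Section 2.3).

Instead, we bound the Rademacher complexity of these tuples directly, one linear functional at a time. Two of the ideas are borrowed. The first is that a single linear test can exclude an entire convex set. This is familiar from Le Cam's work on testing [14], and a related linearization is used in stochastic convex optimization [15]. The second is the golfing scheme of Gross [12] (see also [13]), in which a dual certificate is corrected on successive batches of data and unlucky batches are skipped.

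# Chapter 2. The Price of Agreement

This chapter proves the generalization bound. As in [1], superscripts refer to learners. We write $P\varphi$ for the expectation of a function $\varphi$ on $\mathcal X$, and $P_T\varphi$ for its average on a sample $T$. Logarithms are natural unless a base is shown. All functions of the samples that occur below are assumed measurable, which is automatic when $\mathcal X$ is countable.

## 2.1 Preliminaries

We use the usual Rademacher complexity, its worst-case version, and a weighted version which both of them control.

**Definition 1.** Let $F$ be a class of functions on $\mathcal X$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Put
$$\hat R(F;x_1,\dots,x_n)=\mathbf E_\sigma\sup_{f\in F}\Big|\frac2n\sum_{i=1}^n\sigma_if(x_i)\Big| ,$$
where a supremum over the empty class is $0$.

1. $R_n(F)$ is the expectation of $\hat R$ over independent points drawn from $P$.
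2. $\bar R_n(F)$ is the supremum of $\hat R$ over $x_1,\dots,x_n\in\mathcal X_0$, with repetitions allowed. Here $\mathcal X_0$ is any fixed set of probability one.
3. $R_n^\nu(F)=\sup\{R_n(vF):\ |v|\le1,\ Pv^2\le\nu\}$, where $vF=\{vf:f\in F\}$.

**Lemma 2.** *For every class $F$ and every $\nu>0$:*

1. *$R_n^\nu(F)\le R_n(F)$.*
2. *$R_n^\nu(F)\le4\sqrt\nu\,\bar R_n(F)$.*
3. *$R_n^{t^2\nu}(F)\le t\,R_n^\nu(F)$ for $t\ge1$.*
4. *Suppose that $\mathcal X_0$ is divided into finitely many cells, that each $f\in F$ is constant on every cell, and that its vector of values on the cells has Euclidean norm at most $t$. Then $\bar R_n(F)\le2t/\sqrt n$.*

*Proof.* Fix $x_1,\dots,x_n\in\mathcal X_0$ and let $\Psi(c)=\mathbf E\sup_f|\sum_i\sigma_ic_if(x_i)|$. This function is convex and even in every $c_i$, so it is non-decreasing in every $|c_i|$. Part 1 follows.

For part 2 we replace weights by repeated points, a standard device in the theory of type 2 spaces (compare [17]). Let $v_i=v(x_i)$ and $s^2=\frac1n\sum_iv_i^2$, and assume $s>0$. Put $j_i=\lfloor v_i^2/s^2\rfloor+1$, so that $\sum_ij_i\le2n$. Let the $\xi_i$ be independent sums of $j_i$ uniform signs. Since $\mathbf E\xi_i^2=j_i$ and $\mathbf E\xi_i^4\le3j_i^2$, Hölder's inequality gives $\mathbf E|\xi_i|\ge\sqrt{j_i/3}$. Hence $|v_i|\le\sqrt3\,s\,\mathbf E|\xi_i|$. By monotonicity and Jensen's inequality,
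$$\Psi(v_1,\dots,v_n)\le\sqrt3\,s\,\mathbf E\Psi(|\xi_1|,\dots,|\xi_n|)=\sqrt3\,s\,\mathbf E\sup_f\Big|\sum_i\xi_if(x_i)\Big|\le\sqrt3\,s\,n\bar R_n(F).$$
In the last step, a Rademacher sum with at most $2n$ terms was padded to $2n$ terms and split in two. Now multiply by $2/n$, average over the points, and use $\mathbf Es\le\sqrt\nu$.

Part 3 follows on dividing the weight $v$ by $t$. For part 4, add up the signs within each cell. The resulting vector has expected squared norm $n$, and the Cauchy–Schwarz inequality applies. □

Three known results will be needed. The first is the margin bound of Koltchinskii and Panchenko [18], with the constants of [19, Theorem 5.8]. Note that our $R_n$ already contains a factor $2$.

**Theorem 3.** *Let $F$ be a fixed class of real functions, $\theta>0$ and $0<\delta<1$. With probability at least $1-\delta$ over $S$, every $f\in F$ satisfies*
$$P(yf(x)\le0)\le\hat L^\theta(f)+\frac{R_{n_s}(F)}\theta+\sqrt{\frac{\log(1/\delta)}{2n_s}} .$$

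The second combines the symmetrization inequality with Bousquet's form of Talagrand's inequality [20].

**Theorem 4.** *Let $\Phi$ be a class of functions with $|\varphi|\le1$ and $P\varphi^2\le\nu$. Let $T$ consist of $m$ independent examples, and put $Y=\sup_{\varphi\in\Phi}|P\varphi-P_T\varphi|$. Then $\mathbf EY\le R_m(\Phi)$. Moreover, for $s>0$, with probability at least $1-e^{-s}$,*
$$Y\le\mathbf EY+\sqrt{\frac{2s(\nu+4\mathbf EY)}m}+\frac{2s}{3m} .$$

The right-hand side is at most $2\mathbf EY+\sqrt{2s\nu/m}+3s/m$. Taking $s=m\nu/10^4$ gives the form that we use:
$$\Pr\big(Y>2\mathbf EY+\nu/64\big)\le e^{-m\nu/10^4}.\tag{2.1}$$

The third is the minimax theorem of Kneser and Fan [21].

**Theorem 5.** *Let $Q$ be a non-empty compact convex subset of a Hausdorff topological vector space, and let $K$ be a non-empty convex subset of a vector space. If $G:Q\times K\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_Q\inf_KG=\inf_K\max_QG$.*

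## 2.2 Formal Settings

Throughout this section the spaces $H^1,\dots,H^L$ are convex.

**Definition 6.**

1. A tolerance $\nu>0$ is *attainable* if some tuple $\mathbf f_0$ has $V(\mathbf f_0)\le\nu/2$.
2. A *functional* is a real linear map $\Lambda$ on the span of $\mathbf H$ which is bounded on $\mathbf H$. We put
$$\|\Lambda\|_\nu=\sup\{|\Lambda(\mathbf f)|:\ \mathbf f\in\mathbf H,\ V(\mathbf f)\le\nu\}.$$
3. $\hat I(\nu)$ is the set of all functions that occur in a tuple with $\hat V_U(\mathbf f)\le\nu/2$.

If the spaces share a function, then every $\nu$ is attainable. Our aim is to show that the random class $\hat I(\nu)$ is at most twice as complex as $I(\nu)$. We begin by noting that the $\nu$-intersection cannot grow quickly with $\nu$.

**Claim 7.** *If $\nu$ is attainable and $t\ge1$, then every $f\in I(t^2\nu)$ can be written as $4tf'-(4t-1)f''$ with $f',f''\in I(\nu)$.*

*Proof.* The function $\sqrt V$ is a seminorm on tuples, and $\sqrt{V(\mathbf f_0)}\le\frac34\sqrt\nu$. If $V(\mathbf f)\le t^2\nu$, the tuple $\mathbf f'=\frac1{4t}\mathbf f+(1-\frac1{4t})\mathbf f_0$ belongs to $\mathbf H$ and has $\sqrt{V(\mathbf f')}\le\sqrt\nu$. Now solve for $\mathbf f$. □

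In particular, each Rademacher complexity of $I(t^2\nu)$ is at most $8t$ times that of $I(\nu)$.

For $a,b\in\mathbb R^L$ write $\langle a,b\rangle=\frac1L\sum_la^lb^l$ and $|a|^2=\langle a,a\rangle$. For a tuple let $g_{\mathbf f}=(f^l-\bar f)_{l=1}^L$. Then $V(\mathbf f)=P|g_{\mathbf f}|^2$, and $|g_{\mathbf f}|\le1$ everywhere.

**Definition 8.** $W_\nu$ is the set of functions $w:\mathcal X\to\mathbb R^L$ such that $P|w|^2\le\nu$ and, at every point,
$$\sum_lw^l=0,\qquad\max_l|w^l|\le2,\qquad|w|\le1 .$$

Since the coordinates of $w$ sum to zero, $\langle w,\mathbf f\rangle=\langle w,g_{\mathbf f}\rangle$. The next lemma says that, as far as one functional is concerned, the quadratic constraint $V\le\nu$ can be replaced by a single linear constraint.

**Lemma 9.** *Let $\nu$ be attainable. For every functional $\Lambda$ there exist $w\in W_\nu$ and $0\le\lambda\le8\|\Lambda\|_\nu/\nu$ such that*
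$$\Lambda(\mathbf f)\le\|\Lambda\|_\nu+\lambda\big(P\langle w,\mathbf f\rangle-\nu\big)\qquad\text{for all }\mathbf f\in\mathbf H.\tag{2.2}$$

*Proof.* Put $r=\sqrt\nu$ and $\lambda_0=8\|\Lambda\|_\nu/\nu$. The set $W_\nu$ is closed, bounded and convex in $L_2(P;\mathbb R^L)$, and hence weakly compact. Therefore
$$Q=\{(\lambda,\lambda w):\ 0\le\lambda\le\lambda_0,\ w\in W_\nu\}$$
is convex and weakly compact. Theorem 5 applies to
$$G\big((\lambda,v),\mathbf f\big)=\|\Lambda\|_\nu+P\langle v,\mathbf f\rangle-\lambda\nu-\Lambda(\mathbf f).$$
It is thus enough to satisfy (2.2) for each $\mathbf f$ separately, with $\lambda$ and $w$ depending on $\mathbf f$.

If $V(\mathbf f)\le\nu$, take $\lambda=0$. Otherwise let $D=\sqrt{V(\mathbf f)}>r$, and choose $s\in(0,1)$ with $sD+(1-s)\frac34r=r$. Then $(1-s)/s=4(D-r)/r$. The tuple $s\mathbf f+(1-s)\mathbf f_0$ has disagreement at most $\nu$, so
$$s\Lambda(\mathbf f)+(1-s)\Lambda(\mathbf f_0)\le\|\Lambda\|_\nu .$$
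Since $\Lambda(\mathbf f_0)\ge-\|\Lambda\|_\nu$, it follows that
$$\Lambda(\mathbf f)-\|\Lambda\|_\nu\le\frac{1-s}s\cdot2\|\Lambda\|_\nu=\lambda_0(rD-\nu).$$
The function $w=(r/D)g_{\mathbf f}$ belongs to $W_\nu$ and has $P\langle w,\mathbf f\rangle=rD$. So (2.2) holds with this $w$ and $\lambda=\lambda_0$. □

The linear constraint in (2.2) can be checked on a batch of unlabeled examples. A small batch estimates it well on the $\nu$-intersection, though it may do poorly on the rest of $\mathbf H$. The estimation error is, however, itself a functional, and Lemma 9 can be applied to it again. We fix a batch size $m$ and a number $A\ge1$ such that
$$m\nu\ge10^6,\qquad R_m^\nu(I(\nu))\le\frac\nu{384},\qquad\max_lR_m^\nu(H^l)\le\frac{A\nu}{384}.\tag{2.3}$$

**Lemma 10.** *Let $\nu$ be attainable and assume (2.3). Let $\Lambda$ be a fixed functional, let $w,\lambda$ be given by Lemma 9, and let $T$ consist of $m$ independent examples. Define*
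$$\Lambda'(\mathbf f)=\lambda\big(P\langle w,\mathbf f\rangle-P_T\langle w,\mathbf f\rangle\big).$$
*With probability at least $1-3e^{-m\nu/10^4}$ the following all hold:*

1. *$\|\Lambda'\|_\nu\le\frac14\|\Lambda\|_\nu$.*
2. *$|\Lambda'(\mathbf f)|\le\frac A4\|\Lambda\|_\nu$ for all $\mathbf f\in\mathbf H$.*
3. *$\Lambda(\mathbf f)\le\|\Lambda\|_\nu+\Lambda'(\mathbf f)$ for all $\mathbf f\in\mathbf H$ with $\hat V_T(\mathbf f)\le2\nu/3$.*

*Proof.* The functions $\varphi_{\mathbf f}=\langle w,\mathbf f\rangle$ satisfy $|\varphi_{\mathbf f}|\le|w|\le1$ and $P\varphi_{\mathbf f}^2\le\nu$. Put $c^l=2+\sqrt{P(w^l)^2/\nu}$. Then $w^l/c^l$ is an allowed weight in the definition of $R_m^\nu$, and $\frac1L\sum_lc^l\le3$. Therefore
$$R_m\big(\{\varphi_{\mathbf f}:V(\mathbf f)\le\nu\}\big)\le\frac1L\sum_lR_m\big(w^lI(\nu)\big)\le3R_m^\nu(I(\nu))\le\frac\nu{128}.$$
In the same way, $R_m(\{\varphi_{\mathbf f}:\mathbf f\in\mathbf H\})\le A\nu/128$. By (2.1), outside two events of probability at most $e^{-m\nu/10^4}$ each,
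$$\sup_{V(\mathbf f)\le\nu}|P\varphi_{\mathbf f}-P_T\varphi_{\mathbf f}|\le\frac\nu{32},\qquad\sup_{\mathbf f\in\mathbf H}|P\varphi_{\mathbf f}-P_T\varphi_{\mathbf f}|\le\frac{A\nu}{32}.$$
Multiplying by $\lambda\le8\|\Lambda\|_\nu/\nu$ gives parts 1 and 2.

Next apply (2.1) to the single function $|w|^2$, for which $\mathbf EY\le\sqrt{\nu/m}\le\nu/1000$. Outside a third such event, $P_T|w|^2\le3\nu/2$. If $\hat V_T(\mathbf f)\le2\nu/3$, the Cauchy–Schwarz inequality then gives
$$P_T\langle w,\mathbf f\rangle=P_T\langle w,g_{\mathbf f}\rangle\le\sqrt{P_T|w|^2\cdot\hat V_T(\mathbf f)}\le\nu .$$
Together with (2.2) this proves part 3. □

We now repeat this step. A tuple may concentrate its disagreement on whichever batches we decide to use, so the argument is run on every subset of the batches.

**Lemma 11.** *Let $\nu$ be attainable, assume (2.3), and let $n_u\ge12Jm$ with $J=\lceil\log_4(6A)\rceil$. For every fixed functional $\Lambda$, with probability at least $1-e^{-n_u\nu/10^6}$,*
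$$\Lambda(\mathbf f)\le\tfrac32\|\Lambda\|_\nu\qquad\text{for all }\mathbf f\in\mathbf H\text{ with }\hat V_U(\mathbf f)\le\nu/2 .$$

*Proof.* Cut $U$ into $B=\lfloor n_u/m\rfloor$ batches of size $m$, ignoring the remainder. Then $B\ge12J\ge24$, so $n_u\le\frac{25}{24}Bm$.

For each subset $\mathcal B\subseteq\{1,\dots,B\}$ define a *run* as follows. Start with $\Lambda$ and visit the batches of $\mathcal B$ in order. Call a batch a success if the three conclusions of Lemma 10 hold for it and the current functional. After a success, replace the current functional by the new one from that lemma. After a failure, keep it.

Within one run, the current functional depends only on earlier batches. So, given the past, each batch fails with probability at most $p=3e^{-m\nu/10^4}$. Take a union bound over the subset $\mathcal B$ and over the set of failing batches. The probability that some run has at least $B/12$ failures is at most
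$$4^Bp^{B/12}\le\exp\Big(B\Big(\frac32-\frac{m\nu}{1.2\cdot10^5}\Big)\Big)\le e^{-6Bm\nu/10^6}\le e^{-n_u\nu/10^6},$$
where $m\nu\ge10^6$ was used. Assume from now on that this event does not occur.

Let $\hat V_U(\mathbf f)\le\nu/2$. The average of $\hat V_T(\mathbf f)$ over the batches is at most $25\nu/48$. Hence at most a fraction $25/32$ of them have $\hat V_T(\mathbf f)>2\nu/3$. Let $\mathcal B$ consist of the other batches, so that $|\mathcal B|\ge B/6$. The run on $\mathcal B$ has at least $B/12\ge J$ successes.

Let $\Lambda_0=\Lambda$, and let $\Lambda_1,\dots,\Lambda_J$ be the functionals produced by the first $J$ successes. By Lemma 10, for $0\le j<J$,
$$\|\Lambda_j\|_\nu\le4^{-j}\|\Lambda\|_\nu,\qquad\Lambda_j(\mathbf f)\le\|\Lambda_j\|_\nu+\Lambda_{j+1}(\mathbf f).$$
Also $|\Lambda_J(\mathbf f)|\le\frac A4\|\Lambda_{J-1}\|_\nu\le A4^{-J}\|\Lambda\|_\nu$. Adding these inequalities gives
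$$\Lambda(\mathbf f)\le\Big(\frac43+\frac16\Big)\|\Lambda\|_\nu=\frac32\|\Lambda\|_\nu .\qquad\square$$

A Rademacher complexity is an average of suprema of functionals. It therefore suffices for Lemma 11 to hold for most of them, and no union bound over the sign patterns is needed. The conditions for the two main theorems are as follows. The integer $m$ satisfies
$$m\nu\ge10^6,\qquad R_m^\nu(I(\nu))\le\frac\nu{3072},\tag{2.4}$$
and, with $A=\max\{1,\ 3072\,\nu^{-1}\max_lR_m^\nu(H^l)\}$,
$$n_u\ge\max\Big\{12m\lceil\log_4(6A)\rceil,\ \frac{10^6}\nu\log\frac{288L}\delta\Big\}.\tag{2.5}$$

**Theorem 12.** *Let $H^1,\dots,H^L$ be convex, let $\nu$ be attainable, let $0<\delta<1$, and assume (2.4) and (2.5). For every $n_s$, with probability at least $1-\delta/2$ over $U$,*
$$R_{n_s}\big(\hat I(\nu)\big)\le2R_{n_s}\big(I(\nu)\big).$$

*Proof.* For every integer $t\ge1$ the tolerance $t^2\nu$ is attainable. By Lemma 2 and Claim 7,
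$$R_m^{t^2\nu}\big(I(t^2\nu)\big)\le8t^2R_m^\nu(I(\nu))\le\frac{t^2\nu}{384},\qquad R_m^{t^2\nu}(H^l)\le tR_m^\nu(H^l)\le\frac{At^2\nu}{384}.$$
Thus (2.3) holds at tolerance $t^2\nu$, with the same $m$ and $A$.

Fix points $x_1,\dots,x_{n_s}$ and signs $\sigma_1,\dots,\sigma_{n_s}$, and put
$$\ell(f)=\frac2{n_s}\sum_i\sigma_if(x_i),\qquad M_t=\sup_{f\in I(t^2\nu)}|\ell(f)|,\qquad\hat M=\sup_{f\in\hat I(\nu)}|\ell(f)| .$$
By Claim 7, $M_t\le8tM_1$. Apply Lemma 11 at tolerance $t^2\nu$ to the $2L$ functionals $\mathbf f\mapsto\pm\ell(f^l)$. With $z=n_u\nu/10^6$, this gives
$$\Pr\big(\hat M>\tfrac32M_t\big)\le2Le^{-t^2z}.$$

Since $V\le1$, we have $\hat M\le M_t$ as soon as $t^2\nu\ge1$. So if $\hat M>\frac32M_1$, there is a largest $t$ with $\hat M>\frac32M_t$, and for this $t$ we have $\hat M\le\frac32M_{t+1}\le12(t+1)M_1$. As $z\ge\log(288L/\delta)>1$,
$$\mathbf E_U\big(\hat M-\tfrac32M_1\big)_+\le24LM_1\sum_{t\ge1}(t+1)e^{-t^2z}\le72Le^{-z}M_1\le\frac\delta4M_1 .$$

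Now draw the points and signs at random, independently of $U$. Write $R=R_{n_s}(I(\nu))=\mathbf E_{x,\sigma}M_1$ and $Z=\mathbf E_{x,\sigma}(\hat M-\frac32M_1)_+$. Then
$$R_{n_s}(\hat I(\nu))\le\tfrac32R+Z,\qquad\mathbf E_UZ\le\delta R/4 .$$
If $R>0$, Markov's inequality gives $\Pr(Z>R/2)\le\delta/2$. If $R=0$, then $Z=0$ almost surely. □

**Theorem 13.** *Let $H^1,\dots,H^L$ be convex classes of functions from $\mathcal X$ to $[-1,1]$, and let $\nu$ be attainable. Let $\theta>0$ and $0<\delta<1$, and assume (2.4) and (2.5). Then for every $n_s$, with probability at least $1-\delta$, every tuple with $\hat V_U(\mathbf f)\le\nu/2$ satisfies*
$$\forall l\qquad P\big(y\ne\operatorname{sign}f^l(x)\big)\le\hat L^\theta(f^l)+\frac{2R_{n_s}(I(\nu))}\theta+\sqrt{\frac{\log(2/\delta)}{2n_s}} .$$
*In particular, (1.1) holds.*

*Proof.* Given $U$, the class $\hat I(\nu)$ is fixed and $S$ is an independent sample. Apply Theorem 3 to this class with confidence parameter $\delta/2$. A union bound with the event of Theorem 12 completes the proof. □

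## 2.3 Reduction of unlabeled examples

In Theorem 13 the batch size is determined by the $\nu$-intersection alone. The individual spaces appear only in $\log A$. If they satisfy $\max_lR_m(H^l)\le\nu/3072$, a condition of the form (1.2), then the second inequality in (2.4) holds and $A=1$, by part 1 of Lemma 2. Under our assumptions the theorem therefore contains that of [1], up to constants. Part 2 of the same lemma gives the announced bound.

**Corollary 14.** *There is an absolute constant $C$ with the following property. Let $H^1,\dots,H^L$ be convex and let $\nu\le1$ be attainable. Suppose that $1\le k\le d$ and that, for all $n$ and $l$,*
$$\bar R_n(I(\nu))\le\sqrt{k/n},\qquad\bar R_n(H^l)\le\sqrt{d/n}.$$
*Then the conclusion of Theorem 13 holds whenever*
$$n_u\ge\frac C\nu\Big(k\log\frac{ed}k+\log\frac L\delta\Big).$$

*Proof.* Take $m=\lceil12288^2k/\nu\rceil$. By Lemma 2,
$$R_m^\nu(I(\nu))\le4\sqrt{\nu k/m}\le\frac\nu{3072},\qquad R_m^\nu(H^l)\le\sqrt{\frac dk}\cdot\frac\nu{3072}.$$
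Hence (2.4) holds and $A\le\sqrt{d/k}$. For $C$ large enough, (2.5) follows. □

Two cases, stated for fixed $L$ and $\delta$, deserve mention. If nothing is known about the intersection of two spaces of complexity $d$, it still has complexity at most $4d$, and $O(d/\nu)$ unlabeled examples suffice. If nothing is known about the spaces, Claim 7 with $t=1/\sqrt\nu$ shows that one may take $d=64k/\nu$, and $O(k\log(e/\nu)/\nu)$ examples suffice. The relevant range of the parameters is thus
$$\max\{1,\nu d/64\}\le k\le d.\tag{2.6}$$

It was claimed in the introduction that the agreeing tuples need not lie in the $\nu$-intersection. To see this, let $P$ be uniform on $N$ points, and let $H^1=\{f:\sum_x|f(x)|\le1\}$ and $H^2=\{0\}$. By part 4 of Lemma 2 we may take $k=d=4$. Fix any $K>1$ and let $\nu=1/(4KN)$. Corollary 14 asks for $O(KN)$ examples. As $N\to\infty$, a sample of this size misses some point $x$ with probability tending to one, by the coupon collector bound. The pair $(\mathbf 1_{\{x\}},0)$ then has $\hat V_U=0$ and $V=K\nu$. The generalization bound holds for this pair too.

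Convexity cannot be dropped. On the same domain, let all labels be $+1$ and let $H^2=\{1\}$. Let $H^1$ consist of the constant $1$ and all $\pm1$-valued functions that are negative on at least half of the points. For $\nu<1/2$ we have $I(\nu)=\{1\}$, so that $k=4$ and $d=4N$. As long as $n_s+n_u\le N/2$, the function that is $+1$ on the sampled points and $-1$ elsewhere belongs to $H^1$. It fits $S$, agrees with the second learner on $U$, and has error at least $1/2$. The number of unlabeled examples must here be linear in $d$.

# Chapter 3. Proof of optimality

In this chapter it is shown that Corollary 14 cannot be improved, even by giving up the uniform bound and designing a special algorithm. No unusual hypothesis spaces are needed for this.

We work in the co-training model $\mathcal X=\mathcal X^1\times\mathcal X^2$. Let $B^1$ and $B^2$ be *any* classes of $\pm1$-valued classifiers on the two views, each of VC dimension $d$, and let $H^l=\operatorname{conv}B^l$. Fix $\nu>0$ and $k$ with
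$$\max\{100,\ 512\nu d\}\le k\le d,\tag{3.1}$$
and put $q=d-2$ and $\tau=256\nu q/k\le1/2$. Choose points $z^1_1,\dots,z^1_q$ shattered by $B^1$, and points $z^2_1,\dots,z^2_q,z^2_+,z^2_-$ shattered by $B^2$.

As in [2], a distribution can be pictured as a bipartite graph between the views. Our graphs have two connected components, which are held together by light edges.

**Definition 15.** For $a\in\{-1,+1\}^q$, the distribution $P_a$ is sampled as follows. Draw an index $b$ uniformly from $\{1,\dots,q\}$ and set the label to $a_b$. With probability $1-\tau$ the example is the *plain* point $(z^1_b,z^2_b)$. Otherwise it is the *link* $(z^1_b,z^2_\pm)$, whose sign is that of $a_b$. We take $\mathcal X_0$ to be the set of these $2q$ points.

**Lemma 16.** *Under every $P_a$ there is a tuple with $f^1(x)=f^2(x)=y$ almost surely. Moreover, for all $n$,*
$$\bar R_n(I(\nu))\le\sqrt{k/n},\qquad\bar R_n(H^l)\le\sqrt{4d/n}.$$

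*Proof.* The first statement follows from shattering. On $\mathcal X_0$ each view takes at most $d$ values, so part 4 of Lemma 2 gives the bound for $H^l$.

For a tuple, write $\alpha_b=f^1(z^1_b)$, $\beta_b=f^2(z^2_b)$ and $\gamma(\pm1)=f^2(z^2_\pm)$. Then
$$V(\mathbf f)=\frac{1-\tau}{4q}\sum_b(\alpha_b-\beta_b)^2+\frac\tau{4q}\sum_b\big(\alpha_b-\gamma(a_b)\big)^2 .$$
If $V(\mathbf f)\le\nu$, both sums are at most $4q\nu/\tau=k/64$. Consequently $\sum_b(\beta_b-\gamma(a_b))^2\le k/16$. Let $y(x)$ be the label of $x\in\mathcal X_0$. For $l=1,2$ we obtain
$$f^l(x)=\gamma(y(x))+h^l(x),\qquad\sum_{x\in\mathcal X_0}h^l(x)^2\le k/16 .$$
Apply part 4 of Lemma 2 to each term, using the two label classes as cells for the first and single points for the second. This gives
$$\bar R_n(I(\nu))\le\frac{2\sqrt2+\sqrt k/2}{\sqrt n}\le\sqrt{k/n}.\qquad\square$$

**Lemma 17.** *Let $n_s=q$ and $n_u\le\frac k{2048\nu}\log\frac dk$. For every learning algorithm, possibly randomized, there is an $a$ such that under $P_a$, with probability at least $1/2$, the output has error at least $\frac1{32}(k/d)^{1/4}$.*

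*Proof.* Draw $a$ uniformly at random. The indices of the examples, and whether each example is plain or a link, are independent of $a$. Call an index *hidden* if it occurs in no labeled example and in no unlabeled link. Each index is hidden with probability
$$\pi=\Big(1-\frac1q\Big)^q\Big(1-\frac\tau q\Big)^{n_u}\ge\frac14e^{-2\tau n_u/q}\ge\frac14\Big(\frac kd\Big)^{1/4}.$$
Two distinct indices are both hidden with probability $(1-2/q)^q(1-2\tau/q)^{n_u}\le\pi^2$.

Given the samples and the randomness of the algorithm, the labels of the hidden indices are independent uniform signs. Let $X$ be the number of hidden indices whose plain point is misclassified. Then $X$ is a sum of $q$ indicators, each of mean $\pi/2$, with non-positive pairwise covariances. Hence $\operatorname{Var}X\le\mathbf EX=q\pi/2$. Since $d\ge k\ge100$, we have $\mathbf EX\ge8$.

By Chebyshev's inequality, $X\ge q\pi/4$ with probability at least $1/2$. In that case the error is at least $(1-\tau)X/q\ge\pi/8$. This probability bound holds on average over $a$, and therefore for some $a$. □

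**Theorem 18.** *Let $B^1,B^2$ be any base classes of VC dimension $d$ on the two views. Assume (3.1) and $d>160^4k$. Let $\theta=1/2$, $\delta=1/10$, $n_s=d-2$ and*
$$n_u\le\frac k{2048\,\nu}\log\frac dk .$$
*Then for every learning algorithm there is a distribution with the following properties.*

1. *The spaces $H^l=\operatorname{conv}B^l$ have complexity $4d$, and $I(\nu)$ has complexity $k$.*
2. *Some tuple has zero disagreement and margin $1$ almost surely.*
3. *With probability at least $1/2$, the error of the algorithm exceeds*
$$\frac{2R_{n_s}(I(\nu))}\theta+\sqrt{\frac{\log(4/\delta)}{2n_s}} .$$

*In particular, the guarantee (1.1) fails for some distribution with properties 1 and 2.*

*Proof.* Take the distribution $P_a$ given by Lemma 17. Properties 1 and 2 follow from Lemma 16. By the same lemma, the quantity in property 3 is at most
$$4\sqrt{\frac kq}+\sqrt{\frac{\log40}{2q}}\le5\sqrt{\frac kd}<\frac1{32}\Big(\frac kd\Big)^{1/4},$$
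so property 3 follows from Lemma 17.

For the last statement, consider an algorithm that finds a tuple with $\hat V_U(\mathbf f)=0$ and $\hat L^\theta(f^1)=0$, and outputs $\operatorname{sign}f^1$. Such a tuple exists almost surely under every $P_a$. By property 3, under one of them it violates (1.1) with probability at least $1/2>\delta$. □

Up to absolute constants, the range of $k$ in this theorem is the whole range (2.6).

# Chapter 4. Summary and Conclusions

For convex hypothesis spaces, a small $\nu$-intersection saves unlabeled examples as well as labeled ones. The bound of [1] holds with order $k\log(ed/k)/\nu$ unlabeled examples in place of $d/\nu^2$. For two learners and fixed confidence, no algorithm can guarantee its conclusion with fewer, apart from a constant factor. The bound is uniform over all tuples that agree on the sample, so it covers the normalized ensembles of AgreementBoost, or of any other method, whenever they meet the agreement constraint.

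Several questions remain.

1. The constants were chosen to keep the proofs short, and they are too large for numerical use.
2. The lower bound concerns the term $k\log(ed/k)/\nu$, with about $d$ labeled examples. We have not determined the best dependence on $L$ and $\delta$, or the exact requirement for each value of $n_s$.
3. A non-convex space can be replaced by its convex hull, but this may enlarge the $\nu$-intersection. It would be useful to know which weaker conditions, satisfied for example by ensembles with a bounded number of terms, give a similar saving.
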